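# The Sample Complexity of Multi-Agent Reinforcement Learning with Hidden Long-Range Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-agent reinforcement learning (MARL) in networks whose links are redrawn at every step and are not observed. Lin, Qu, Huang and Wierman showed that a localized algorithm finds an approximately stationary policy in this model, but their sample bound is exponential in the size of a neighborhood. We determine the optimal rate for independent power-law links. If the graph has dimension $d$ and agents at distance $r$ are linked with probability $O(r^{-\alpha})$, where $\alpha>d$, then
$$\tilde\Theta\big(\epsilon^{-3/2-d/(\alpha-d)}\big)$$
samples are necessary and sufficient to reduce the mean squared gradient per agent to $\epsilon$. The upper bound is independent of the number of agents and of the sizes of their state and action spaces, and it needs no mixing assumption. The lower bound holds even for centralized algorithms. We also give a bound for arbitrary link distributions and prove a conjecture of Lin et al. on the polynomial decay of $Q$-functions.

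## 1 Introduction

In wireless, social and epidemic networks, most interactions are short and a few are very long. The interactions also change over time, and an agent often cannot tell who has just affected it. Lin, Qu, Huang and Wierman [1] modeled such systems by random sets of active links. Their main theorem [1, Theorem 2.5] shows that Scalable Actor Critic finds an $\epsilon$-stationary policy with $\tilde O(\epsilon^{-4}\sigma'(\kappa)^{-2})$ samples, up to factors polynomial in the number of agents $n$ and in the mixing time. Here $\kappa$ is the communication radius, and $\sigma'(\kappa)$ is the smallest stationary probability of a state-action configuration in a $\kappa$-hop neighborhood.

The factor $1/\sigma'(\kappa)$ is exponential in the neighborhood size, and $\kappa$ must grow as $\epsilon$ shrinks. With power-law links, $\kappa$ must grow polynomially in $1/\epsilon$, so on large networks the bound is exponential in a power of $1/\epsilon$. This raises the question: *How many samples do hidden long-range links really cost?*

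**Contributions.** For independent power-law links we answer this question up to logarithmic factors. A localized algorithm needs $O(\epsilon^{-3/2-d/(\alpha-d)}\log(1/\epsilon))$ samples (Theorem 2.2), and no algorithm achieves a smaller exponent (Theorem 2.3).

For arbitrary link distributions we obtain a bound polynomial in the neighborhood size $f(\kappa)$ (Theorem 2.4). With the radius and stationarity criterion of [1], it replaces $\epsilon^{-4}\sigma'(\kappa)^{-2}$ by $f(\kappa)\epsilon^{-3/2}$. We drop the mixing assumption of [1]. In place of its smoothness assumption on the objective, we assume that the log-policies have bounded Hessians.

The analysis rests on a sharp decay estimate (Theorem 2.1). This estimate proves the conjecture in [1, Section 2.1]. It also strengthens the near-exponential decay of [1, Theorem 2.3] to exponential decay.

**Related literature.** Localized learning on static graphs was developed in [2] and extended to global convergence under regularization in [3]. Recent work replaces tabular critics by function approximation [4, 5] or by sampled neighborhood rewards [6]. These papers treat static interactions of bounded range. Le and Ta [7] allow a changing dependence graph and obtain a rate of order $\epsilon^{-2}$ in our normalization, when the realized graph is known. We know of no earlier bound for hidden power-law links that is polynomial in $1/\epsilon$ and independent of $n$.

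Our update rule is the Hessian-aided momentum of [8, 9, 10], which attains $\epsilon^{-3/2}$ for one agent. A consensus-based method with that rate appears in [11]. The new ingredient here is the rule for pruning the Hessian, whose index set resembles a hyperbolic cross [12]. Our decay proof adapts the self-bounding argument of Chatterjee and Dey [13] for long-range first-passage percolation. Our three-agent estimate follows the tree-graph method of Aizenman and Newman [14].

Chain-like hard instances for nonconvex optimization are due to [15, 16], and oracle lower bounds for policy optimization appear in [17]. Hidden paths and periodic hard functions appear in [18, 19]. We use these ideas in a construction that has bounded rewards and bounded scores and that reveals its path only through long links.

## 2 Networked MARL

We use the model of [1]. Agents $1,\dots,n$ are the vertices of a connected graph. Write $|ij|$ for the graph distance and $\langle ij\rangle=1+|ij|$. Let $N_i^\kappa=\{j:|ij|\le\kappa\}$ and $f(\kappa)=\max_i|N_i^\kappa|$. Agent $i$ has a state $s_i$ and an action $a_i$, both from finite sets.

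At each time $t$, two sets of directed links $(L_t^s,L_t^r)$, each containing all self-loops, are drawn afresh from a distribution $\mathcal D$. A pair of distinct agents is *active* at time $t$ if either set links them in either direction.

*Transitions.* Given the current states, actions and links, the next local states are independent. The law of $s_j(t+1)$ is determined by $L_t^s$ and by the states and actions of the agents $i$ with $(i,j)\in L_t^s$.

*Rewards.* The reward $r_j(t)\in[0,1]$ is determined by $L_t^r$ and by the states and actions of the agents $i$ with $(i,j)\in L_t^r$.

*Policy.* The agents act independently, with $a_i\sim\zeta_i^{\theta_i}(\cdot\mid s_{N_i^\beta})$ for a fixed radius $\beta$. Each $\theta_i$ ranges over a Euclidean space.

*Objective.* Fix $\gamma\in(0,1)$ and an initial distribution $\pi_0$. Put
$$J_j(\theta)=\mathbb E_\theta\sum_{t\ge0}\gamma^tr_j(t),\qquad F=\sum_jJ_j,\qquad G(\theta)=\frac1n\sum_i\|\nabla_iF(\theta)\|^2,$$
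where $\nabla_i$ is the gradient in $\theta_i$. We seek an output $\hat\theta$ with $\mathbb E\,G(\hat\theta)\le\epsilon$. The algorithm and bounds of [1] concern the average $J=F/n$. Since $\|\nabla J\|^2=G/n$, our criterion is stronger than theirs by a factor of $n$.

A *sample* is one time step of the whole system. As in [1], the learner can restart from $\pi_0$, and it works from states, actions and rewards without observing the links.

The first assumption is in force throughout. Any finite bounds in it can be reduced to $1$ by rescaling $\theta$.

**Assumption 2.1.** Each $\zeta_i^{\theta_i}(a_i\mid s_{N_i^\beta})$ is positive and $C^2$ in $\theta_i$, with $\|\nabla\log\zeta_i\|\le1$ and $\|\nabla^2\log\zeta_i\|\le1$.

**Assumption 2.2.** $f(\kappa)\le c_0(1+\kappa)^d$ for all $\kappa\ge0$.

**Assumption 2.3.** Each pair $\{i,j\}$ is active with probability at most $c|ij|^{-\alpha}$, where $\alpha>d$.

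We say the *links are independent* if the events that different pairs are active are mutually independent. We assume this only where stated. Constants $C$, and those hidden in $O(\cdot)$, depend only on $\gamma$, $\beta$ and the parameters of the assumptions in use.

### 2.1 Decay of Influence

Let $L^a$ be the set of pairs at distance at most $\beta$. Let $C_j(t)$ be the random set of agents $i$ for which there is a chain
$$i\xrightarrow{L_0^s}\cdot\xrightarrow{L^a}\cdots\xrightarrow{L_{t-1}^s}\cdot\xrightarrow{L^a}\cdot\xrightarrow{L_t^r}j .$$

**Definition 2.1.** The *influence coefficients* are
$$\tau(i,j)=\sum_{t\ge0}(t+1)\gamma^t\,\mathbb P(i\in C_j(t)),\qquad \tau(i,k,j)=\sum_{t\ge0}(t+1)\gamma^t\,\mathbb P(i,k\in C_j(t)).$$
The *total influence* and its *tail* are
$$\chi=\max_i\sum_j\tau(i,j),\qquad \nu(\kappa)=\max_i\sum_{j\notin N_i^\kappa}\tau(i,j).$$

Let $X_j(\kappa)$ be the first $t$ with $C_j(t)\not\subseteq N_j^\kappa$, and set $\mu(\kappa)=\max_j\mathbb E\gamma^{X_j(\kappa)}/(1-\gamma)$. By [1, Theorem 2.1], altering the states and actions outside $N_j^\kappa$ changes the local $Q$-function of agent $j$ by at most $\mu(\kappa)$.

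**Theorem 2.1 (Sharp decay).** *Let Assumption 2.2 hold. The links within a time step may be arbitrarily correlated.*

*(a) Under Assumption 2.3, $\tau(i,j)\le C\langle ij\rangle^{-\alpha}$. Hence $\chi\le C$, and both $\nu(\kappa)$ and $\mu(\kappa)$ are at most $C(1+\kappa)^{d-\alpha}$.*

*(b) If each pair is active with probability at most $c\lambda^{|ij|}$ for some $\lambda<1$, then $\chi\le C$, and both $\nu(\kappa)$ and $\mu(\kappa)$ are at most $Ce^{-\kappa/C}$.*

The proof is in Appendix A.1. The exponent in (a) is sharp. On a large $d$-dimensional grid, take trivial states and independent reward links of probability $|ij|^{-\alpha}$. Let $r_j$ indicate that some agent linked to $j$ plays action $1$. Starting from the all-zero action and switching the agents outside $N_j^\kappa$ to $1$ changes the $Q$-function by $\Omega(\kappa^{d-\alpha})$.

### 2.2 A Pruned Hessian Policy Gradient Algorithm

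An *episode* at $\theta$ draws a horizon $t\ge 0$ with probability $(1-\gamma)\gamma^t$ and runs the policy from $\pi_0$ through time $t$. Agent $i$ computes
$$R_i=\frac{r_i(t)}{1-\gamma},\qquad S_i=\sum_{u\le t}\nabla_i\log\zeta_i^{\theta_i}\big(a_i(u)\mid s_{N_i^\beta}(u)\big),\qquad S_i'=\nabla_iS_i .$$
Given a radius $\kappa$, a set $\mathcal T$ of triples of agents, and a direction $v$, define
$$\hat g_i(\theta)=S_i\sum_{j\in N_i^\kappa}R_j,\qquad \hat h_i(\theta,v)=\sum_{k,j:\,(i,k,j)\in\mathcal T}R_j\big(S_i\langle S_k,v_k\rangle+\mathbf 1\{i=k\}S_i'v_i\big).$$
These estimate the $i$th blocks of $\nabla F$ and $\nabla^2F\,v$.

> **Algorithm 1.** The inputs are $\theta(0),\kappa,\mathcal T,\xi,\eta,M$. Every estimate uses a new episode, and the agents share a random seed.
>
> 1. Let $g(0)$ be the average of $\lceil1/\xi\rceil$ copies of $\hat g(\theta(0))$.
> 2. For $m=0,\dots,M-1$, put $v=\eta g(m)$ and $\theta(m+1)=\theta(m)+v$. Draw $U$ uniformly from $[0,1]$ and set
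> $$g(m+1)=(1-\xi)\big[g(m)+\hat h(\theta(m)+Uv,v)\big]+\xi\,\hat g(\theta(m+1)).$$
> 3. Output $\hat\theta=\theta(m)$ for a uniformly random $m\in\{0,\dots,M-1\}$.

We use two choices of $\mathcal T$. Define
$$\Delta(i,k,j)=\min\big\{\langle ik\rangle\langle ij\rangle,\ \langle ik\rangle\langle kj\rangle,\ \langle ij\rangle\langle kj\rangle\big\},$$
$$\mathcal T_{\rm cross}=\{(i,k,j):\Delta(i,k,j)\le\kappa\},\qquad \mathcal T_{\rm ball}=\{(i,k,j):i,k\in N_j^\kappa\}.$$
Apart from the observations needed to run its policy, agent $k$ shares only the two scalars $R_k$ and $\langle S_k,v_k\rangle$ per episode. They travel at most $\kappa$ hops with $\mathcal T_{\rm cross}$ and at most $2\kappa$ hops with $\mathcal T_{\rm ball}$. No $Q$-table is stored.

### 2.3 Convergence

Our main result consists of the next two theorems, proved in Appendices B.3 and C.3.

**Theorem 2.2 (Upper bound).** *Let Assumptions 2.1–2.3 hold with independent links, and let $\epsilon\in(0,1/2)$. With $\mathcal T_{\rm cross}$, a radius $\kappa=\Theta(\epsilon^{-1/(2(\alpha-d))})$, and $\xi,\eta,M$ as in Proposition 3.1, Algorithm 1 achieves $\mathbb E\,G(\hat\theta)\le\epsilon$. Its expected number of samples is*
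$$O\big(\epsilon^{-3/2-d/(\alpha-d)}\log(1/\epsilon)\big).$$

**Theorem 2.3 (Lower bound).** *Fix an integer $d\ge1$, $\alpha>d$ and $\gamma\in(0,1)$. For every sufficiently small $\epsilon$ there is a finite family of systems with independent links that satisfies Assumptions 2.1–2.3 with $c_0=2^d$, $c=1$ and $\beta=0$, and has the following property. Any algorithm that achieves $\mathbb E\,G(\hat\theta)\le\epsilon$ on every member uses, on some member, at least*
$$\epsilon^{-3/2-d/(\alpha-d)}\big/\log^{C}(1/\epsilon)$$
*samples in expectation. This holds even if the algorithm knows $\mathcal D$, sees all states and rewards, and chooses arbitrary joint actions.*

In this family, the number of agents and the number of local actions are polynomial in $1/\epsilon$. A link bound with exponent $\alpha$ implies the same bound with any smaller exponent. Letting $\alpha\downarrow d$ therefore shows that, for exponents at most $d$, no guarantee of this kind can be polynomial in $1/\epsilon$.

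The next theorem places no condition on the graph or on $\mathcal D$.

**Theorem 2.4 (Arbitrary links).** *Let Assumption 2.1 hold, let $\epsilon>0$, and suppose $\nu(\kappa)^2\le\epsilon/12$. With $\mathcal T_{\rm ball}$ and $\xi,\eta,M$ as in Proposition 3.1, Algorithm 1 achieves $\mathbb E\,G(\hat\theta)\le\epsilon$. Its expected number of samples is*
$$O\Big(1+\frac{\chi+f(\kappa)^2}{\epsilon}+\frac{f(\kappa)^{5/2}}{\epsilon^{3/2}}+\frac{f(\kappa)^2\sqrt{\chi\nu(\kappa)}}{\epsilon^2}\Big).$$

**Corollary 2.5.** *For small $\epsilon$ and arbitrarily correlated links, the following expected sample counts suffice.*

*(a) If $\mu(\kappa)=O(\epsilon/n)$, then $\tilde O(f(\kappa)\epsilon^{-3/2})$ samples give $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$.*

*(b) In the setting of Theorem 2.1(b), $O(\epsilon^{-3/2}\log^{5d/2}(1/\epsilon))$ samples give $\mathbb E\,G(\hat\theta)\le\epsilon$.*

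*(c) In the setting of Theorem 2.1(a), $O(\epsilon^{-3/2-5d/(4(\alpha-d))}+\epsilon^{-7/4-d/(\alpha-d)})$ samples give $\mathbb E\,G(\hat\theta)\le\epsilon$.*

The hypothesis of (a) is the radius condition of [1, Theorem 2.5], whose constant $W^2$ equals $n$ here. Appendix B.4 contains the proofs. It also shows how to obtain a guarantee with probability $1-\delta$, at the cost of a factor $O(\log^2(1/\delta))$ and as many network-wide scalar sums.

## 3 Proof Idea: Pruned Hessians and Hidden Paths

### 3.1 Momentum with Biased Estimates

Localization biases both estimators. The following proposition, proved in Appendix B.2, shows how much bias the algorithm tolerates.

**Proposition 3.1.** *Suppose that, for all $\theta$ and $v$,*
$$\|\mathbb E\hat g-\nabla F\|^2\le nb_1^2,\quad \mathbb E\|\hat g\|^2\le n\sigma_1^2,\quad \|\mathbb E\hat h-\nabla^2F\,v\|\le b_2\|v\|,\quad \mathbb E\|\hat h\|^2\le\sigma_2^2\|v\|^2,$$
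*and that $b_1^2\le\epsilon/12$. Choose*
$$\xi=\min\Big\{1,\frac{\epsilon}{8\sigma_1^2}\Big\},\qquad \frac1\eta=4\chi+\frac{2\sigma_2}{\sqrt\xi}+\frac{3b_2}{\xi},\qquad M=\Big\lceil\frac1\xi+\frac4{(1-\gamma)\eta\epsilon}\Big\rceil .$$
*Then $\mathbb E\,G(\hat\theta)\le\epsilon$, and the expected number of samples is*
$$O\Big(1+\frac{\chi+\sigma_1^2+\sigma_2+b_2}{\epsilon}+\frac{\sigma_1\sigma_2}{\epsilon^{3/2}}+\frac{b_2\sigma_1^2}{\epsilon^2}\Big).\tag{1}$$

Keeping every triple in a ball gives $\sigma_2=O(\kappa^{3d/2})$, which is too large for the optimal rate. With independent links, however, connecting three mutually distant agents requires two separate rare events.

**Lemma 3.2.** *Under Assumptions 2.2 and 2.3 with independent links, $\tau(i,k,j)\le C\Delta(i,k,j)^{-\alpha}$.*

The proof is in Appendix A.2. As a result, $\mathcal T_{\rm cross}$ needs only $O(\kappa^d\log\kappa)$ triples per agent to reach bias $O(\kappa^{d-\alpha}\log\kappa)$. Up to a logarithm, the Hessian is as cheap to localize as the gradient.

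### 3.2 A Path Revealed by Distant Rewards

For the lower bound, an agent must follow a secret path $x=(x_1,\dots,x_T)$ with $x_l\in\{\pm1\}^q$. A large nearby reward pays for progress already made. Only a small distant reward indicates the next step. We set $x_{-1}=x_0=x_{T+1}=\mathbf 1$, the all-ones string.

**Lemma 3.3.** *There is an absolute constant $C_*$ such that the following holds for all $q\ge2$ and $T\ge1$. There are a finite action set, a state-independent policy class satisfying Assumption 2.1, and $\{-1,0,1\}$-valued functions $\mathrm{near}_x$ and $\mathrm{far}_x$ of the action, with two properties. The action set and policy class do not depend on $x$.*

*(i) Let $U_x(\theta)=\mathbb E_{a\sim\zeta^\theta}[T\,\mathrm{near}_x(a)+\mathrm{far}_x(a)]$. Each $\theta$ determines a list of at most $8$ strings, not depending on $x$, such that $\|\nabla U_x(\theta)\|\ge q^{-C_*}$ unless $x_T$ is on the list.*

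*(ii) Each action carries a level $l\in\{0,\dots,T\}$ and a string $y$, and every pair $(l,y)$ with $y\in\{\pm1\}^q$ occurs. Call the action a* hit *if $y=x_l$. On a non-hit, $\mathrm{far}_x=0$ and $\mathrm{near}_x$ equals a fixed function of the action. On actions of level $l$, $\mathrm{near}_x$ depends on $x$ only through $x_1,\dots,x_l$, and $\mathrm{far}_x$ only through $x_1,\dots,x_{l+1}$.*

The proof is in Appendices C.1 and C.2. We deliver $\mathrm{far}_x$ over links of probability about $\kappa^{-\alpha}$ to about $\kappa^d$ receivers that share a source of noise. This allows a path of length $T\approx\kappa^{\alpha-d}\approx\epsilon^{-1/2}$, and each step costs about $\kappa^{2\alpha}$ samples. The product is the rate in Theorem 2.3.

## 4 Concluding Remarks

For independent hidden links with a power-law tail, the optimal sample exponent is $3/2+d/(\alpha-d)$, and a localized algorithm attains it. Like the theorem of [1], our results concern stationarity and do not give global optimality.

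Several questions remain open. We do not know the optimal exponent for arbitrarily correlated power-law links. Our hard instances use action sets that grow with $1/\epsilon$. They also use the fact that, in the model of [1], a local transition may depend on the whole link set. Excluding either feature might permit a faster rate.

## Appendix A. Decay of Influence

A *$t$-step walk* makes three moves at each time $u=0,\dots,t-1$:

1. It moves a distance of at most $\beta$.
2. It stays put or crosses a pair that is active at time $u$.
3. It again moves a distance of at most $\beta$.

Let $p_t(x,y)$ be the probability that such a walk from $x$ to $y$ exists. The steps are reversible and i.i.d., so $p_t$ is symmetric. If $i\in C_j(t)$, there is a $(t+1)$-step walk from $i$ to $j$.

For $R\ge1$ and $\alpha>d$, Assumption 2.2 and a sum over dyadic shells give
$$\#\{y:\langle xy\rangle\le R\}\le c_0R^d,\qquad \sum_{y:\langle xy\rangle>R}\langle xy\rangle^{-\alpha}\le CR^{d-\alpha}.\tag{2}$$

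### A.1 Proof of Theorem 2.1

(a) If $|xy|>4\beta$, a single step from $x$ to $y$ must use one of at most $f(\beta)^2$ pairs, each of length at least $|xy|/2$. Hence $p_1(x,y)\le c_1\langle xy\rangle^{-\alpha}$ for all $x,y$ and some constant $c_1\ge1$.

Let $m_t=\max_x\sum_yp_t(x,y)$, so that $m_0=1$. A $t$-step walk from $x$ to $y$ contains a step from some $x'$ to some $y'$ with $\langle x'y'\rangle\ge\langle xy\rangle/t$. The links before, at and after this step are independent. A union bound and the symmetry of $p$ give
$$p_t(x,y)\le K_t\langle xy\rangle^{-\alpha},\qquad K_t=c_1t^\alpha\sum_{u<t}m_um_{t-1-u}.$$
Using also $p_t\le1$, and applying (2) with $R=K_t^{1/\alpha}$, we get $m_t\le CK_t^{d/\alpha}$.

Choose $b\in(0,1)$ with $\varrho:=2^{1-b}d/\alpha<1$. Suppose $m_u\le e^{Au^b}$ for all $u<t$. Since $u^b+(t-1-u)^b\le2^{1-b}t^b$,
$$m_t\le C't^{d+1}e^{\varrho At^b},$$
where $C'$ does not depend on $A$. Take $A$ so large that $\log(C't^{d+1})\le(1-\varrho)At^b$ for all $t\ge1$. Induction gives $m_t\le e^{At^b}$ for every $t$, and therefore
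$$p_t(x,y)\le e^{Ct^b}\langle xy\rangle^{-\alpha}\qquad(t\ge1).\tag{3}$$

Because $b<1$, the series $\sum_t(t+1)\gamma^te^{C(t+1)^b}$ converges. This proves the bound on $\tau$, and (2) gives the bounds on $\chi$ and $\nu$. For $\mu$, use
$$\mathbb E\gamma^{X_j(\kappa)}\le\sum_t\gamma^t\,\mathbb P\big(C_j(t)\not\subseteq N_j^\kappa\big)\le\sum_{i\notin N_j^\kappa}\tau(i,j).\tag{4}$$

(b) Now $p_1(x,y)\le c_1\lambda^{|xy|}$, so $\sum_yp_1(x,y)\lambda^{-|xy|/2}\le K$ for a constant $K$. A union bound over intermediate positions gives $p_t(x,y)\le K^t\lambda^{|xy|/2}$.

Choose $a\in(0,1]$ with $\gamma K^a<1$. Since $p_t\le p_t^a$, we obtain $\tau(i,j)\le C\lambda^{a|ij|/2}$. Assumption 2.2 and (4) finish the proof. ∎

### A.2 Proof of Lemma 3.2

We use the BK inequality [20]. For finitely many independent Bernoulli variables, the probability that several increasing events occur with pairwise disjoint sets of witnessing variables is at most the product of their probabilities.

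Suppose there are $t$-step walks from both $i$ and $k$ to $j$. Choose two such walks whose positions coincide after as few moves as possible, and let $z$ be the meeting point.

Up to the meeting, the walks never cross the same pair at the same time. If they crossed it in the same direction, they would have met already. If they crossed it in opposite directions, one walk could instead stay put and then follow the other, which gives an earlier meeting. The piece from $z$ to $j$ uses only later links.

Padding the three pieces with stationary moves gives three $t$-step walks with disjoint witnesses. By BK and (3), the probability that walks from both $i$ and $k$ to $j$ exist is at most
$$\sum_zp_t(i,z)p_t(k,z)p_t(z,j)\le e^{3Ct^b}\sum_z\big(\langle iz\rangle\langle kz\rangle\langle jz\rangle\big)^{-\alpha}.$$

If $i$ is the closest of the three agents to $z$, then $\langle kz\rangle\ge\langle ik\rangle/2$ and $\langle jz\rangle\ge\langle ij\rangle/2$. By (2), these $z$ contribute at most $C(\langle ik\rangle\langle ij\rangle)^{-\alpha}\le C\Delta(i,k,j)^{-\alpha}$ to the last sum. The other two cases are symmetric. Summing over $t$ as in A.1 proves the lemma. ∎

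## Appendix B. Upper Bounds

### B.1 Derivatives of the Objective

For a set $B$ of agents, let $v_B$ denote $v$ with the blocks outside $B$ set to zero. Fix $j$, $t$ and the entire link sequence $L$, and let $V(\theta)=\mathbb E_\theta[r_j(t)\mid L]$.

Given $L$, the trajectory is a Bayesian network. An action $a_k(u)$ is an ancestor of $r_j(t)$ only if a chain leads from $k$ at time $u$ to $j$. Self-loops extend this chain back to time $0$, so $k\in C_j(t)$. Hence $V$ depends only on $\theta_{C_j(t)}$.

Differentiating the likelihood gives
$$\nabla_iV=\mathbb E[r_j(t)S_i\mid L],\qquad \nabla_i\nabla_kV=\mathbb E\big[r_j(t)(S_iS_k^\top+\mathbf 1\{i=k\}S_i')\mid L\big].\tag{5}$$
The individual scores are martingale differences when ordered by time and then by agent. Therefore
$$\mathbb E[\|S_i\|^2\mid L]\le t+1,\qquad \mathbb E\Big[\Big(\sum_k\langle S_k,v_k\rangle\Big)^2\,\Big|\,L\Big]\le(t+1)\|v\|^2.\tag{6}$$
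Also $\|S_i\|,\|S_i'\|\le t+1$. Restricting the directions to $C_j(t)$ and applying Cauchy–Schwarz yields
$$\|\nabla_iV\|\le(t+1)\mathbf 1\{i\in C_j(t)\},\qquad |w^\top\nabla^2V\,v|\le2(t+1)\|w_{C_j(t)}\|\,\|v_{C_j(t)}\|.\tag{7}$$

These bounds justify differentiating the discounted sums term by term. Averaging over $L$ and summing gives
$$\|\nabla_iJ_j\|\le\tau(i,j),\qquad\|\nabla_i\nabla_kJ_j\|\le2\tau(i,k,j),\qquad\|\nabla^2F\|\le2\chi.\tag{8}$$

By (5), the means of the estimators are
$$\mathbb E\hat g_i=\sum_{j\in N_i^\kappa}\nabla_iJ_j,\qquad \mathbb E\hat h_i=\sum_{k,j:\,(i,k,j)\in\mathcal T}\nabla_i\nabla_kJ_j\,v_k.$$
By (6) and (8), we may therefore always take
$$b_1=\nu(\kappa),\qquad\sigma_1^2=f(\kappa)^2/(1-\gamma)^3.\tag{9}$$

Let $K_{ij}=\{k:(i,k,j)\in\mathcal T\}$. Given the horizon $t$, Minkowski's inequality and (6) bound the $L^2$ norm of $\hat h_i$ by $2(t+1)^{3/2}(1-\gamma)^{-1}\sum_j\|v_{K_{ij}}\|$. Thus
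$$\mathbb E\|\hat h\|^2\le C\sum_i\Big(\sum_j\|v_{K_{ij}}\|\Big)^2.\tag{10}$$

### B.2 Proof of Proposition 3.1

Let $e(m)=g(m)-\nabla F(\theta(m))$. Averaging over $U$ gives $\mathbb E\,\nabla^2F(\theta+Uv)v=\nabla F(\theta+v)-\nabla F(\theta)$. So, given the past, $e(m+1)$ has mean $(1-\xi)e(m)+B_m$, where
$$\|B_m\|\le b_2\eta\|g(m)\|+\xi b_1\sqrt n .$$
The two episodes are conditionally independent, so the conditional variance is at most $\sigma_2^2\eta^2\|g(m)\|^2+n\xi^2\sigma_1^2$.

By convexity, $\|(1-\xi)e+B\|^2\le(1-\xi)\|e\|^2+\|B\|^2/\xi$. The choice of $\eta$ gives $(2b_2^2/\xi+\sigma_2^2)\eta^2\le\xi/2$. Hence
$$\mathbb E\|e(m+1)\|^2\le(1-\xi)\mathbb E\|e(m)\|^2+\tfrac\xi2\mathbb E\|g(m)\|^2+n\xi(2b_1^2+\xi\sigma_1^2).$$
Sum over $m$, using $\mathbb E\|e(0)\|^2\le n(b_1^2+\xi\sigma_1^2)$ and $M\xi\ge1$, to obtain
$$\sum_{m<M}\mathbb E\big[\|e(m)\|^2-\tfrac12\|g(m)\|^2\big]\le Mn(3b_1^2+2\xi\sigma_1^2)\le Mn\epsilon/2.$$

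By (8) and $2\chi\eta\le1/2$,
$$F(\theta(m+1))-F(\theta(m))\ge\tfrac\eta2\Big(\|\nabla F(\theta(m))\|^2+\tfrac12\|g(m)\|^2-\|e(m)\|^2\Big).$$
Since $0\le F\le n/(1-\gamma)$, summing gives
$$\mathbb E\,G(\hat\theta)\le\frac2{(1-\gamma)\eta M}+\frac\epsilon2\le\epsilon.$$
There are $2M+\lceil1/\xi\rceil$ episodes, each of mean length $1/(1-\gamma)$. Substituting the parameters gives (1). ∎

### B.3 Proof of Theorem 2.2

We first show that, for fixed $i$ and $R\ge1$,
$$\#\{(k,j):\Delta(i,k,j)\le R\}\le CR^d\log(2R).\tag{11}$$
Each product in $\Delta$ runs over the two edges of a tree on $i,k,j$. Suppose an edge incident to $i$ has $\langle\cdot\rangle\in[2^a,2^{a+1})$. Then the other edge has $\langle\cdot\rangle\le R2^{-a}$, so (2) leaves $O(R^d)$ choices of $(k,j)$. There are $O(\log 2R)$ values of $a$, which proves (11).

Take $\mathcal T=\mathcal T_{\rm cross}$ and $\kappa\ge2$. Lemma 3.2, (11) and a sum over dyadic ranges of $\Delta$ give
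$$\sum_{k,j:\,\Delta(i,k,j)>\kappa}\tau(i,k,j)\le C\kappa^{d-\alpha}\log\kappa .$$
By (8) and symmetry in $i,k$, twice this quantity bounds all row and column sums of the block norms of the omitted Hessian. The Schur test gives $b_2=O(\kappa^{d-\alpha}\log\kappa)$.

In (10), bound $\|v_{K_{ij}}\|$ by $\sum_{k\in K_{ij}}\|v_k\|$. Cauchy–Schwarz, (11) and the same symmetry give $\sigma_2=O(\kappa^d\log\kappa)$.

Theorem 2.1 and (9) give $\chi=O(1)$, $b_1=O(\kappa^{d-\alpha})$ and $\sigma_1=O(\kappa^d)$. Choose $\kappa=\lceil C\epsilon^{-1/(2(\alpha-d))}\rceil$ with $C$ large enough that $b_1^2\le\epsilon/12$. Then (1) is $O(\kappa^{2d}\epsilon^{-3/2}\log\kappa)$, as claimed. ∎

### B.4 Proofs of Theorem 2.4 and Corollary 2.5

For $\mathcal T_{\rm ball}$, the sum in (10) is at most
$$f(\kappa)\sum_i\sum_{j\in N_i^\kappa}\|v_{N_j^\kappa}\|^2\le f(\kappa)^3\|v\|^2.$$
So $\sigma_2=O(f(\kappa)^{3/2})$.

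With $B=N_j^\kappa$, the omitted part of $w^\top\nabla^2V\,v$ is $w_{B^c}^\top\nabla^2V\,v+w_B^\top\nabla^2V\,v_{B^c}$. By Definition 2.1,
$$\sum_{j,t}(t+1)\gamma^t\,\mathbb E\|v_{C_j(t)}\|^2\le\chi\|v\|^2,\qquad\sum_{j,t}(t+1)\gamma^t\,\mathbb E\|v_{C_j(t)\setminus N_j^\kappa}\|^2\le\nu(\kappa)\|v\|^2.$$
Thus (7) and Cauchy–Schwarz allow $b_2=4\sqrt{\chi\nu(\kappa)}\le4\chi$. Substituting these values and (9) into (1) proves Theorem 2.4.

For part (a) of the corollary, let $|ij|>\kappa$. Then $\mathbb P(i\in C_j(t))\le\mathbb P(X_j(\kappa)\le t)$, and $\sum_t\gamma^t\,\mathbb P(X_j(\kappa)\le t)\le\mu(\kappa)$. Splitting the series for $\tau(i,j)$ at $t=C\log(n/\epsilon)$ gives $\nu(\kappa)=O(\epsilon\log(n/\epsilon))$. Apply the theorem with accuracy $n\epsilon$, using $\chi\le n/(1-\gamma)^2$ and $f(\kappa)\le n$.

For (b), take $\kappa=O(\log(1/\epsilon))$ with $\nu(\kappa)\le\epsilon/4$. For (c), take $\kappa$ as in B.3. ∎

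*High probability.* We use the validation device of [21]. Among $O(\log(1/\delta))$ independent runs, one has $G\le2\epsilon$ with probability at least $1-\delta/2$, by Markov's inequality.

At each output, an average $\bar g$ of $\lceil6\sigma_1^2/\epsilon\rceil$ copies of $\hat g$ satisfies $\mathbb E\|\bar g-\nabla F\|^2\le n\epsilon/4$. So $\|\bar g\|/\sqrt n$ is within $\sqrt\epsilon$ of $\sqrt G$ with probability at least $3/4$. Take the median of $O(\log(1/\delta))$ such values for each run, and select the run with the smallest median. With probability at least $1-\delta$, it has $G\le(2+\sqrt2)^2\epsilon$.

## Appendix C. Lower Bound

Notation in this appendix is local. We write $\mathrm{poly}(q)$ for a bound $q^{C}$ with $C$ absolute, and in particular independent of $T$.

### C.1 A Function Whose Stationary Points Reveal $x_T$

**Gates.** On $[-1/4,1/4]$ let $\phi(w)=10y^3-15y^4+6y^5$, where $y=2w+1/2$. Extend it by $0$ on the left and by $1$ on the right. Then $\phi$ is $C^2$, $\phi(w)+\phi(-w)=1$, and $\phi(1-\phi)\le\phi'\le4$.

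For $s\in[0,3]$, $y\in\{\pm1\}^q$ and $z\in\mathbb R^q$, define
$$I_s(w)=\phi(2-|w|)\,\phi(w+s),\qquad\Gamma_y^s(z)=\prod_{b=1}^qI_s(y_bz_b).$$
We use three facts.

- **(G1)** $I_s$ vanishes for $|w|\ge9/4$ and equals $1$ on $[1/4,7/4]$. It is nondecreasing for $w\le1$ and nonincreasing for $w\ge1$.
- **(G2)** $\Gamma^3:=\Gamma_y^3$ does not depend on $y$, and $\sum_y\Gamma_y^0=\Gamma^3\le1$.
- **(G3)** A product $H$ of such factors in distinct coordinates satisfies $\|\nabla_zH\|_1\ge H(1-H)$ and $0\le\partial_sH\le\|\nabla_zH\|_1$.

The first two follow directly from the definition. For (G3), the two factors of $I_s$ never have derivatives of opposite sign. Hence $|I_s'|\ge I_s(1-I_s)$ and $0\le\partial_sI_s\le|I_s'|$. Both this step and the passage to products use $\sum_b(1-t_b)\ge1-\prod_bt_b$ for $t_b\in[0,1]$.

**The path.** Let $\Lambda=10^5q$. The variables are a clock $u\in\mathbb R$ and two registers $z^0,z^1\in\mathbb R^q$, whose superscripts are read modulo $2$. For $0\le l<T$, put
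$$s_l(u)=3\phi(u/\Lambda-l-\tfrac14),\qquad\lambda_l(u)=\phi(u/\Lambda-l-\tfrac34).$$
Set $\lambda_{-1}=1$, $\lambda_T=s_T=0$, and $w_l=\lambda_{l-1}-\lambda_l$. The $w_l$ are nonnegative and sum to $1$. Define
$$h(u)=4(u+\Lambda)\,\phi(u/\Lambda+\tfrac12)\,\phi(T+\tfrac12-u/\Lambda),$$
$$E_x(u,z)=\sum_{l=0}^Tw_l\,\Gamma^0_{x_l}(z^l)\,\Gamma^{s_l}_{x_{l-1}}(z^{l+1})\,\Big(h-20s_l\|z^{l+1}-x_{l+1}\|^2\Big).$$
During stage $l$, one register is held at $x_l$. The other is released from $x_{l-1}$, pulled weakly toward $x_{l+1}$, and then held there.

Where the gates are nonzero, every coordinate of $z^{l+1}-x_{l+1}$ has absolute value at most $13/4$. So $\|z^{l+1}-x_{l+1}\|^2\le11q$ there, and $|E_x|\le13T\Lambda$ everywhere.

Let $\psi$ be a smoothed tent function with $\psi'=1-2\phi$, and put
$$\Psi_x(u,z)=\psi(u+1)+\sum_{e\in\{0,1\}}\sum_{b=1}^q\psi(z_b^e-1)+E_x(u,z).$$

**Lemma C.1.** *If $\|\nabla\Psi_x(u,z)\|_\infty<1/2$, then $\Gamma^0_{x_T}(z^T)\ge1/8$.*

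*Proof.* Write $E=E_x$.

*Before the path: $u\le0$.* Here $E=h\,\Gamma^0_{\mathbf 1}(z^0)\Gamma^0_{\mathbf 1}(z^1)$ and $h'\ge0$. If $u\le-2$, then $\partial_u\Psi_x\ge1$.

Let $-2\le u\le0$. If some $|z_b^e-1|\ge1/4$, the tent has derivative $\pm1$ in that coordinate, and by (G1) the derivative of $E$ does not oppose it. Otherwise both gates equal $1$, and $\partial_u\Psi_x\ge4-1$. Each case contradicts the hypothesis.

So $u>0$, and the hypothesis gives
$$\tfrac12<\partial_uE<\tfrac32,\qquad\|\nabla_zE\|_\infty\le2.\tag{12}$$
On $[0,T\Lambda]$ we have $h\ge4\Lambda$ and $h'=4$. We rule out both halves of each stage $l<T$.

*Release: $u/\Lambda\in[l,l+\frac12]$.* Here $E=HY$, where
$$H=\Gamma^0_{x_l}(z^l)\Gamma^{s_l}_{x_{l-1}}(z^{l+1}),\qquad Y=h-20s_l\|z^{l+1}-x_{l+1}\|^2.$$
If $H=0$, then $H$ is at a minimum, so $\nabla E=0$, contrary to (12). Hence $H>0$, $Y\ge\Lambda$ and $\|\nabla_zY\|_\infty\le390$. By (12), $Y\|\nabla_zH\|_1\le784q$.

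Since $s_l'\le12/\Lambda$, (G3) gives
$$|\partial_uE-4H|=s_l'\,\big|Y\partial_sH-20H\|z^{l+1}-x_{l+1}\|^2\big|\le\frac{12\cdot784q}{\Lambda}<\frac14.$$
Thus $1/16<H<7/16$. But then (G3) gives $Y\|\nabla_zH\|_1\ge\Lambda/20>784q$, a contradiction.

*Capture: $u/\Lambda\in[l+\frac12,l+1]$.* Put $\lambda=\lambda_l(u)$ and $Y=h-60\|z^{l+1}-x_{l+1}\|^2$. Let
$$H_0=\Gamma^0_{x_l}(z^l)\Gamma^3(z^{l+1}),\qquad H_1=\Gamma^0_{x_l}(z^l)\Gamma^0_{x_{l+1}}(z^{l+1})\le H_0.$$
Then $E=(1-\lambda)H_0Y+\lambda H_1h$, and
$$\partial_uE=4\big((1-\lambda)H_0+\lambda H_1\big)-\lambda'h(H_0-H_1)+60\lambda'H_0\|z^{l+1}-x_{l+1}\|^2.\tag{13}$$
Since $\lambda'\le4/\Lambda$, the last term lies in $[0,1/4]$. So (12) forces $(1-\lambda)H_0+\lambda H_1>1/16$. In particular $H_0>0$ and $Y\ge h/2$.

Each of $H_0$, $H_1$ and $Y$ is nondecreasing as a coordinate of $(z^l,z^{l+1})$ moves toward its entry in $(x_l,x_{l+1})$. The terms of the product rule for $\nabla_zE$ therefore do not cancel, and each obeys the bound in (12). At least one of two cases holds.

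- If $(1-\lambda)H_0\ge1/32$, then $\frac{120}{32}\|z^{l+1}-x_{l+1}\|_\infty\le2$, so $H_1=H_0$ by (G1). Also $(1-\lambda)Y\|\nabla_zH_0\|_1\le4q$. By (G3), $h(1-H_1)\le256q$.
- If $\lambda H_1\ge1/32$, then $\lambda h\|\nabla_zH_1\|_1\le4q$. By (G3), $h(1-H_1)\le128q$.

In both cases (13) gives $\partial_uE\ge4H_1-1024q/\Lambda>3$, contrary to (12).

*After the path: $u\ge T\Lambda$.* Here $E=h\,\Gamma^0_{x_T}(z^T)\Gamma^0_{x_{T-1}}(z^{T+1})$ and $h'\le4$. The inequality $\partial_uE>1/2$ gives the claim. ∎

**Making the function bounded.** Let $R=200T\Lambda$. Define a smoothed triangular wave $\bar\psi$ by $\bar\psi(R)=0$ and
$$\bar\psi'(w)=(-1)^k\psi'(w-2Rk)\qquad\text{for }|w-2Rk|\le R,\ k\in\mathbb Z.$$
It is $C^2$, and $|\bar\psi|\le R$. For $\theta\in\mathbb R^{4q+1}$, let $B(\theta)=\sum_b\bar\psi(\theta_b)$.

Tile the space by the cubes $\|\theta-v\|_\infty\le R$ with $v\in(2R\mathbb Z)^{4q+1}$. For each $v$, fix a set $\mathcal I_v$ of $2q+1$ coordinates on which $(-1)^{v_b/(2R)}$ has a common value $\varsigma_v$. Such a set exists by pigeonhole. On the cube of $v$, define
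$$(u_v+1,\ z_v-\mathbf 1)=(\theta-v)_{\mathcal I_v},\qquad\omega(\theta)=\varsigma_v\prod_b\phi\big(\tfrac12-|\theta_b-v_b|/R\big),$$
$$\Phi_x(\theta)=B(\theta)+\omega(\theta)E_x(u_v,z_v).$$
This function is $C^2$, because $\omega$ vanishes near the faces of the cubes.

Suppose $\|\nabla\Phi_x(\theta)\|_\infty<1/2$. For $b\notin\mathcal I_v$, we have $|\partial_b(\omega E_x)|\le(4/R)\cdot13T\Lambda<1/2$. Hence $|\bar\psi'(\theta_b)|<1$, which forces $|\theta_b-v_b|<1/4$.

The cutoff factors with $b\notin\mathcal I_v$ therefore equal $1$ near $\theta$. Those with $b\in\mathcal I_v$ equal $1$ on a neighborhood of the support of $E_x$. So the $\mathcal I_v$ part of $\nabla\Phi_x(\theta)$ is $\varsigma_v\nabla\Psi_x(u_v,z_v)$. Lemma C.1 gives
$$\|\nabla\Phi_x(\theta)\|_\infty<\tfrac12\ \Longrightarrow\ x_T\in\{y:\Gamma_y^0(z_v^T)\ge\tfrac18\}.\tag{14}$$
By (G2), this set has at most $8$ elements.

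### C.2 Proof of Lemma 3.3

We realize a multiple of $\Phi_x$ as an expected reward.

**Global coordinates.** On the cube of $v$, let
$$(u,z)(\theta)=(u_v,z_v)\prod_b\phi\big(\tfrac{13}4-4|\theta_b-v_b|/R\big).$$
This is a global $C^2$ map whose first two derivatives are bounded by $\mathrm{poly}(q)$. It equals $(u_v,z_v)$ on the support of $\omega$, so $\Phi_x=B+\omega E_x(u,z)$.

**Expanding $E_x$.** Define a distribution on $\{-1,0,1\}$ by
$$\rho_s(\pm1\mid w)=\phi(\pm w-s),\qquad \rho_s(0\mid w)=\phi(w+s)-\phi(w-s).$$
For $y=\pm1$, we have $\rho_s(y\mid w)+\rho_s(0\mid w)=\phi(yw+s)$. For $0\le l\le T$ and $y,y'\in\{-1,0,1\}^q$, put
$$\rho(l,y,y')=w_l(u)\prod_b\rho_0(y_b\mid z_b^l)\,\rho_{s_l(u)}(y_b'\mid z_b^{l+1}),$$
$$m_x(l,y,y')=\mathbf 1\big\{y=x_l,\ \text{and }y_b'\in\{0,x_{l-1,b}\}\text{ for all }b\big\}.$$
With $P=\Gamma^3(z^0)\Gamma^3(z^1)$, let
$$c_{l,0}=P\big(h-20s_l(\|z^{l+1}\|^2+q)\big),\qquad c_{l,k}=40Ps_lz_k^{l+1}\quad(1\le k\le q).$$
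Expanding the square in $E_x$ gives
$$E_x=\sum_{l,y,y'}\rho\,m_x\Big(c_{l,0}+\sum_{k=1}^qc_{l,k}\,x_{l+1,k}\Big).\tag{15}$$

**Bounded scores.** Obtain a distribution $\tilde\rho$ from $\rho$ by two changes. Replace each of the $2q$ factors $\rho_s$ by $(1-1/q)\rho_s+1/(3q)$. Replace $w_l$ by probabilities $\tilde w_l$ proportional to $1/\cosh(u/\Lambda-l)$.

The first two derivatives of $\log\cosh$ are bounded, so those of $\log\tilde w_l$ in $u$ are bounded independently of $T$. Hence the first two derivatives of $\log\tilde\rho$ in $\theta$ are bounded by $\mathrm{poly}(q)$.

Each ratio of an old factor $\rho_s$ to its replacement is at most $(1-1/q)^{-1}$ and has its first two derivatives bounded by $\mathrm{poly}(q)$. Any product of at most $2q$ such ratios is at most $16$. Moreover, $w_lc_{l,k}$ vanishes unless $|u/\Lambda-l|\le1$, and in that range $\tilde w_l\ge1/(5\cosh1)$. It follows that the functions
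$$A_{-1}=\frac BT,\qquad A_0=\frac{\omega c_{l,0}\,\rho}{T\tilde\rho},\qquad A_k=\frac{\omega c_{l,k}\,\rho}{\tilde\rho}\quad(1\le k\le q),$$
together with their first two derivatives, are bounded by some $D=\mathrm{poly}(q)$. None of them depends on $x$.

**The policy.** An action is a tuple $(l,y,y',k,\sigma)$. Draw $(l,y,y')$ from $\tilde\rho$, draw $k$ uniformly from $\{-1,0,\dots,q\}$, and then draw $\sigma\in\{\pm1\}$ with mean $A_k/(2D)$. Each sign has conditional probability at least $1/4$, so the first two derivatives of the log-policy are bounded by $\mathrm{poly}(q)$. Define
$$\mathrm{near}_x=\sigma\big(\mathbf 1\{k=-1\}+\mathbf 1\{k=0\}m_x\big),\qquad\mathrm{far}_x=\sigma\,\mathbf 1\{k\ge1\}\,m_x\,x_{l+1,k}.$$
Property (ii) can be read off these formulas.

By (15), $U_x=\Phi_x/(2D(q+2))$. Replacing $\theta$ by $\theta/D'$, for a large enough $D'=\mathrm{poly}(q)$, enforces Assumption 2.1 and divides gradients by $D'$. Property (i) now follows from (14). ∎

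### C.3 Proof of Theorem 2.3

**The network.** Take the grid $\{1,\dots,2\kappa\}^d$ with $\kappa$ large. The $K=(2\kappa)^d/2$ agents whose first coordinate is at most $\kappa$ are *senders*. The others are *receivers*. Put
$$p=(2d\kappa)^{-\alpha},\quad p'=p(1-p)^{K-1},\quad\vartheta=\frac{\gamma Kp'}8,\quad T=\Big\lfloor\frac1{2\vartheta}\Big\rfloor,\quad N=\Big\lfloor\frac T{(p'q)^2}\Big\rfloor .$$
Since $Kp\le1/2$, we have $p'\ge p/2$ and $\vartheta=\Theta(\kappa^{d-\alpha})$. Choose $q=\lceil C\log\kappa\rceil$ with $C$ large enough that $2^q\ge10^5TN+2/p'+1$. For large $\kappa$ we also have $p'q\le1$.

In $L_t^s$, link each sender to each receiver with probability $p$. Also link each of $2q$ fixed adjacent pairs of senders with probability $1/2$. All these choices are independent, and $L_t^r$ contains only self-loops. The diameter is less than $2d\kappa$, so Assumptions 2.2 and 2.3 hold with the stated constants.

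**Common noise.** Let $Z^*$ be integer-valued with $\mathbb P(Z^*=z)\propto e^{-p'q|z|}$. Then $\mathbb P(|Z^*|>1/p')\le2e^{-q}$. Condition this law on $|z|\le1/p'$ and round its at most $2^q$ probabilities to multiples of $4^{-q}$. The result is within $3\cdot2^{-q}$ of the law of $Z^*$ in total variation. It is the law of a function $Z$ of the $2q$ fair links.

**Dynamics and rewards.** Each sender $i$ has one state, the actions and policy class of Lemma 3.3, and an independent uniform secret $x^{(i)}$. Its reward is $\frac12+\vartheta T\,\mathrm{near}_{x^{(i)}}(a_i)\in[0,1]$.

Each receiver has one action and a state in $\{0,1\}$, initially $0$. Its reward equals its state. Its next state is $1$ with probability $\frac12+p'Z/8$, plus $\mathrm{far}_{x^{(i)}}(a_i)/8$ if exactly one sender $i$ is linked to it. This probability lies in $[1/4,3/4]$.

Given $Z$ and the actions, the next states of the receivers are i.i.d. Bernoulli with mean
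$$\frac12+\frac{p'}8\Big(Z+\sum_i\mathrm{far}_{x^{(i)}}(a_i)\Big).\tag{16}$$
Consequently,
$$F(\theta)=\text{const}+\frac{\vartheta}{1-\gamma}\sum_{\text{senders }i}U_{x^{(i)}}(\theta_i).\tag{17}$$

**Reduction to one sender.** Fix a sender $i$ and write $x=x^{(i)}$. We claim that, for any algorithm using at most $N-8$ samples, $x_T$ is on the list of $\hat\theta_i$ with probability at most $1/4$.

Reveal all the other secrets. In each round, also reveal $Z+\mathrm{far}_x(a_i)$. By (16), the learner can simulate the receivers from this number, so their states carry no further information. Now replace $Z$ by $Z^*$, which changes probabilities by at most $3N2^{-q}$.

In the resulting game, the learner picks an action $a$ in each round and sees $\mathrm{near}_x(a)$ and $Z^*+\mathrm{far}_x(a)$. Append up to $8$ rounds that try the listed strings at level $T$, and pad the game to $N$ rounds. It suffices to bound the probability of a hit at level $T$.

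**Levels are rarely skipped.** For $2\le l\le T$, say that the run *jumps to $l$* if its first hit of level at least $l-1$ has level $l$.

Consider a modified run in which all actions of level at least $l-1$ are answered as non-hits. By Lemma 3.3(ii), it is independent of $x_l$. It chooses the same actions as the true run up to and including the first hit of level at least $l-1$. Hence a jump to $l$ has probability at most $N2^{-q}$.

Let $\mathcal A$ be the event that, for every $1\le l\le T$, a hit of level at least $l$ occurs and the first such hit has level exactly $l$. If level $T$ is hit and no jump occurs, then $\mathcal A$ holds.

**Following all the levels is slow.** Let $\mathbb Q$ be the law of the game with $\mathrm{far}_x$ replaced by $0$. Under $\mathbb Q$, fix the noise and the learner's random choices.

On $\mathcal A$, let $t_l$ be the time of the first hit at level $l$. Before $t_l$, every action of level at least $l$ is a non-hit, so all answers are determined by $x_1,\dots,x_{l-1}$. Given these strings and $t_l$, we can replay the run and read off $x_l$. Thus $(t_1,\dots,t_T)$ determines $x$, and
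$$\mathbb Q(\mathcal A)\le(N2^{-q})^T\le10^{-5T}.$$

The likelihood ratio $d\mathbb P/d\mathbb Q$ is a product of $N$ factors. Each lies in $[e^{-p'q},e^{p'q}]$ and has conditional mean $1$ under $\mathbb Q$. Its conditional second moment is therefore at most $1+4(p'q)^2$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal A)\le\Big(\mathbb Q(\mathcal A)\,e^{4N(p'q)^2}\Big)^{1/2}\le(10^{-5}e^4)^{T/2}<0.03 .$$
The total probability is at most $3N2^{-q}+TN2^{-q}+0.03<1/4$, which proves the claim.

**Conclusion.** Suppose an algorithm uses at most $(N-8)/4$ samples in expectation on every instance. By Markov's inequality, stopping it after $N-8$ samples changes its output with probability at most $1/4$. So each sender's list misses its final secret string with probability at least $1/2$.

Half of the agents are senders. By (17) and Lemma 3.3(i), averaging over the secrets gives
$$\mathbb E\,G(\hat\theta)\ge\tfrac14\vartheta^2q^{-2C_*}.$$
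The same inequality therefore holds on some fixed instance.

Choose $\kappa$ with $\kappa^{\alpha-d}=\Theta\big(\epsilon^{-1/2}/\log^{C_*+1}(1/\epsilon)\big)$. For small $\epsilon$, the right-hand side above exceeds $\epsilon$. A successful algorithm must thus use more than $(N-8)/4$ samples in expectation on some instance, and
$$\frac{N-8}{4}=\Theta\big(\kappa^{3(\alpha-d)+2d}/q^2\big)\ge\epsilon^{-3/2-d/(\alpha-d)}\big/\log^C(1/\epsilon).\qquad∎$$
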